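# GROUP-LEVEL QUANTILE TREATMENT EFFECTS WITHOUT INSTRUMENTS, AT THE MICRO-DATA RATE

Claude

*Autonomous unpublished manuscript*

In the grouped quantile model of Chetverikov, Larsen, and Palmer (2016), the effect of an endogenous group-level treatment is estimated with an instrument. The error is of order $G^{-1/2}$, however many individuals $N$ are sampled in each of the $G$ groups. We show that neither the instrument nor this rate is inherent in the model. Replacing the instrument by an overlap condition, we find the exact identified set for unobservables of any dimension. For smooth finite-dimensional unobservables, we obtain a dichotomy. A linear functional of the quantile effect is either estimable without an instrument, with a Gaussian limit at rate $\sqrt{GN}$, or it is unidentified and cannot be estimated faster than $\sqrt G$ even in a randomized experiment. The first case covers the whole quantile effect function unless the unobservable has a linear factor. When effects differ across groups, a rank condition allows each group's own effect to be estimated at rate $\sqrt N$.

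KEYWORDS: Quantile regression, grouped data, endogeneity, identification, average derivatives.

## 1. INTRODUCTION

WHEN A TREATMENT VARIES ONLY ACROSS GROUPS, unobserved group characteristics cause two difficulties. They may be correlated with the treatment, which calls for an instrument. They also do not average out within groups, so precision depends on the number of groups rather than the number of individuals. Chetverikov, Larsen, and Palmer (2016), henceforth CLP, extended the approach of Hausman and Taylor (1981) to quantiles. They estimate quantiles group by group and then apply two-stage least squares, one quantile at a time.

This paper shows that using the quantiles jointly can remove both difficulties. Suppose that two quantiles of a group are
$$a_1=x\beta_1+\eta,\qquad a_2=x\beta_2+\eta^2,$$
where $x$ is the treatment and $\eta$ is unobserved. The points $(x,a_1,a_2)$ lie on a parabolic cylinder, and every straight line in it has direction $(1,\beta_1,\beta_2)$. Dependence between $x$ and $\eta$ changes where the groups fall on this surface, but not the surface itself. So $\beta$ is identified, and the only noise in locating the surface is within-group sampling error.

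We develop this observation when the dimension of $\eta$, its effect on the quantiles, and its dependence on $x$ are all unknown. The estimator regresses one quantile nonparametrically on the treatment and on several quantiles. These controls respond to the treatment, which would ordinarily invalidate them. We therefore constrain their average slope to be zero. Linear controls would be useless under this constraint, but on a curved surface nonlinear controls can satisfy it and still absorb the unobservable completely.

Later work on the CLP model retains an exogeneity condition and the $\sqrt G$ rate. Melly and Pons (2025) improve precision and weaken the growth condition. They reach $\sqrt{GN}$ for coefficients identified by within-group variation, or when group effects are absent or vanishing. Van Dijcke and Wüthrich (2026) improve finite-sample accuracy by a monotone projection that leaves the first-order limit unchanged. Other methods that use several outcomes against confounding rely on negative controls (Miao, Geng, and Tchetgen Tchetgen (2018)), or on conditional independence together with ordering or sparsity restrictions (Zhou, Tang, Kong, and Wang (2024)). Here every quantile may respond to the treatment, and the errors in the estimated quantiles are dependent.

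Several ingredients have precedents. Low-dimensional heterogeneity is recovered from observables by Olley and Pakes (1996) and Bonhomme, Lamadon, and Manresa (2022), and as a curve by Janzing, Peters, Mooij, and Schölkopf (2009). Nonlinearity identifies shifts between regression curves in Härdle and Marron (1990), and it replaces exclusion restrictions in Escanciano, Jacho-Chávez, and Lewbel (2016). Theorem 1 uses directions of differentiability of a measure (Bogachev (2010)), and its interval has the form of the omitted variable bound of Chernozhukov et al. (2022). The estimator draws on average derivatives (Härdle and Stoker (1989)), split samples (Angrist and Krueger (1995)), and balancing (Hirshberg and Wager (2021)).

Our results need a continuous treatment and rely on the linearity of the model in that treatment. The fast rates also need finite-dimensional unobservables, which CLP do not require.

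## 2. MODEL

We observe a scalar treatment $x_g$ and pairs $(z_{ig},y_{ig})$, $i=1,\dots,N$, for groups $g=1,\dots,G$. Let $\mathcal U\subset(0,1)$ be a compact interval of positive length. Under the within-group law $P_g$, with expectation $E_g$, the $u$th conditional quantile of $y_{ig}$ given $z_{ig}\in\mathbb R^{d_z}$ is $z_{ig}'\theta_g(u)$. The first component of $\theta_g(u)$, typically the intercept, satisfies
$$\alpha_g(u)=x_g\beta(u)+\varepsilon_g(u),\qquad u\in\mathcal U. \tag{1}$$
Both $\beta$ and $\varepsilon_g$ belong to $C(\mathcal U)$.

ASSUMPTION 1—Design: (i) *The group characteristics $(x_g,\varepsilon_g,P_g)$ are i.i.d., their law does not depend on $G$, and $E[x_g^2+\|\varepsilon_g\|_\infty^2]<\infty$. Given the characteristics, individuals are independent, with law $P_g$ in group $g$. For some constants $c,C>0$:* (ii) *$\|z_{ig}\|\le C$, the eigenvalues of $E_g[z_{ig}z_{ig}']$ exceed $c$, and $\theta_g$ is $C$-Lipschitz;* (iii) *$y_{ig}$ has a conditional density $f_g(\cdot|z)$ which, for each $u\in\mathcal U$, is at least $c$ at $z'\theta_g(u)$ and has $C^1$ norm at most $C$ within distance $c$ of that point.*

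Parts (ii) and (iii) are the within-group conditions used in the supplement to CLP.

A *test function* is a continuously differentiable function, with bounded gradient, of $x$ and finitely many values of an element of $C(\mathcal U)$.

ASSUMPTION 2—Overlap: *There is a square-integrable function $w$ of $(x_g,\varepsilon_g)$ such that $E[\partial_x\varphi(x_g,\varepsilon_g)]=E[w\,\varphi(x_g,\varepsilon_g)]$ for all test functions $\varphi$.*

This asks the treatment to have finite Fisher information for location, given the unobservable. It holds if $x_g=\bar x_g+\nu_g$, where $\nu_g$ has finite Fisher information and is independent of $(\bar x_g,\varepsilon_g)$. Neither component is observed, and $\bar x_g$ may depend on $\varepsilon_g$ in any way.

The next assumption is not used in Theorem 1.

ASSUMPTION 3—Finite-Dimensional Unobservables: *We have $\varepsilon_g=\varepsilon(\cdot,\eta_g)$, where $\eta\mapsto\varepsilon(\cdot,\eta)$ is a $C^\infty$ embedding of an open set $\mathcal N\subset\mathbb R^d$ into $C(\mathcal U)$. The pair $(x_g,\eta_g)$ takes values in an open set $\mathcal O$ that projects onto $\mathcal N$, and it has a positive $C^\infty$ density $\mu$ on $\mathcal O$.*

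## 3. IDENTIFICATION

In this section, we determine what the law of $(x_g,\alpha_g)$ reveals about $\beta$. The *identified set* consists of all $b\in C(\mathcal U)$ for which $(x_g,\alpha_g-x_gb)$ satisfies Assumption 2. A *functional* $\ell$ is a finite linear combination of evaluations, such as $\ell(\beta)=\beta(u)$ or $\ell(\beta)=\beta(u)-\beta(u')$.

Let $L^2$ be the space of square-integrable functions of $(x_g,\alpha_g)$. For a test function $h(x,\alpha)$, let $\partial_vh$ be its derivative in $\alpha$ along $v\in C(\mathcal U)$. Define
$$\mathcal L=\{v:\text{ for some }S_v\in L^2,\ E[\partial_vh]=E[S_vh]\text{ for all test functions }h\}.$$
Let $\mathcal T_0$ be the set of test functions with zero average slope, meaning that $E[\partial_vh]=0$ for all $v$. Put
$$\rho(\ell)=\inf_{h\in\mathcal T_0}\|\ell(\alpha_g)-h(x_g,\alpha_g)\|_{L^2}.$$
These objects depend only on the law of $(x_g,\alpha_g)$.

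THEOREM 1—Identification Without Instruments: *Let Assumptions 1 and 2 hold.*

(i) *The identified set is $\beta+\mathcal L$. A functional $\ell$ vanishes on $\mathcal L$ if and only if $\rho(\ell)=0$. In that case $\ell(\beta)=\lim E[\partial_xh_n]$ for any $h_n\in\mathcal T_0$ converging to $\ell(\alpha_g)$ in $L^2$. Otherwise, every real value of $\ell(\beta)$ is compatible with the data.*

(ii) *The projection $w^*$ of $w$ on the closure of $\mathcal T_0$ is identified. Under the additional restriction $E[w^2]\le\bar w^2$, the identified set for $\ell(\beta)$ is the closed interval with endpoints*
$$E[w^*\ell(\alpha_g)]\pm\rho(\ell)\big(\bar w^2-E[w^{*2}]\big)^{1/2}.$$

(iii) *Suppose $\rho(\ell)>0$. Consider the experiment in which $x_g$ is redrawn independently of $\varepsilon_g$, both marginal laws are known, and $(x_g,\ x_gb+\varepsilon_g)$ is observed exactly for $g\le G$. There is $v\in\mathcal L$ such that every estimator $T$ satisfies*
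$$\max_{b\in\{\beta,\ \beta+v/\sqrt G\}}P_b\left(|T-\ell(b)|\ge\frac{\rho(\ell)}{2\sqrt{G\,E[x_g^2]}}\right)\ge\frac14 .$$

REMARK 1: The same number $\rho(\ell)$ measures sensitivity to confounding and bounds the precision of an experiment. Part (ii) remains informative when $\rho(\ell)$ is small but positive. Individual observations cannot improve on the bound in (iii) if their law given $(x_g,\alpha_g)$ does not depend on $b$.

We next compute $\mathcal L$ under Assumption 3. Define the *flat space*
$$\mathcal F=\bigcap_{\eta\in\mathcal N}T_\eta,\qquad T_\eta=\operatorname{span}\{\partial_{\eta_j}\varepsilon(\cdot,\eta):j\le d\}.$$
Its elements act locally as the loadings of linear factors. Each $v\in\mathcal F$ can be written as $v=\partial_\eta\varepsilon(\cdot,\eta)\xi_v(\eta)$ for a unique smooth vector field $\xi_v$.

We say that the model has *soft edges* if the sets $\{\mu\ge t\}$, $t>0$, are compact, $E\|\nabla\log\mu\|^2<\infty$, and each $\xi_v$ is bounded with bounded divergence. This prevents jumps at the edge of the support from supplying further identification.

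THEOREM 2—Flat Directions: *Let Assumptions 1 and 3 hold.*

(i) *We have $\mathcal L\subset\mathcal F$.*

(ii) *With soft edges, Assumption 2 holds and $\mathcal L=\mathcal F$.*

(iii) *Suppose $\varepsilon(u,\eta)=\eta_0+F_\pi^{-1}(u)$, where $\eta=(\eta_0,\pi)$, $F_\pi=\sum_j\pi_jF_j$ mixes two or more distinct normal distributions, and $\pi$ lies in the interior of the simplex. Then $\mathcal F$ consists of the constant functions.*

REMARK 2: We have $\mathcal F=\{0\}$ as soon as two tangent spaces meet only at zero, which is the general position for finite-dimensional subspaces of $C(\mathcal U)$. The two-parameter lognormal family is an example. Part (iii) describes sorting of unobserved types into groups, together with an additive group effect. There every difference $\beta(u)-\beta(u')$ is identified under overlap, although the types and their number are unknown. In a linear factor model, by contrast, $\mathcal F$ is the span of the loadings. In the simulation design of CLP, it is spanned by the function $u\mapsto u$.

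## 4. ESTIMATOR

Fix a grid $u_1,\dots,u_p$ in $\mathcal U$. For a function $v$ on $\mathcal U$, write $\mathbf v$ for its vector of grid values. Let $s_g=(x_g,\boldsymbol\alpha_g)$, and write points of $\mathbb R^{p+1}$ as $s=(x,a)$. Choose a nonnegative *window* $\chi\in C_c^\infty(\mathbb R^{p+1})$ and a cube $\mathcal C$ whose interior contains its support. Let $\mathcal H$ be the Sobolev space $H^m(\mathbb R^{p+1})$. On $\mathbb R^G$, use the inner product $\langle c,c'\rangle_G=G^{-1}\sum_gc_gc_g'$ and its norm $\|\cdot\|_G$.

*Stage 1.* Split each group into halves, taking $N$ even, and run quantile regression on each half. Break ties by taking the first optimal exact fit in a fixed ordering. Denote the estimates by $\hat\alpha_g,\hat s_g$ for the first half and by $\check s_g$ for the second. Let $\Pi$ be the orthogonal projection of $\mathbb R^G$ on the vectors $(q(\check s_g)1\{\check s_g\in\mathcal C\})_g$, where $q$ ranges over polynomials of degree at most $R$.

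*Stage 2.* Let $\hat h_u\in\mathcal H$ minimize
$$\Big\|\Pi\big(\chi(\hat s_g)[\hat\alpha_g(u)-h(\hat s_g)]\big)_g\Big\|_G^2+\lambda\|h\|_{\mathcal H}^2
\quad\text{subject to}\quad\sum_g\chi^3(\hat s_g)\nabla_ah(\hat s_g)=0, \tag{2}$$
and set
$$\hat\beta^{(1)}(u)=\frac{\sum_g\chi^3(\hat s_g)\,\partial_x\hat h_u(\hat s_g)}{\sum_g\chi^3(\hat s_g)} .$$
Exchange the halves to obtain $\hat\beta^{(2)}$, and let $\hat\beta=(\hat\beta^{(1)}+\hat\beta^{(2)})/2$.

Problem (2) is a kernel ridge regression with $p$ linear constraints. It reduces to a finite linear system whose matrix does not depend on $u$. The estimator uses no external instrument and does not take $d$ or $\mathcal F$ as inputs.

## 5. ASYMPTOTIC THEORY

Let $\Psi:\mathcal O\to\mathbb R^{p+1}$ be the map with $s_g=\Psi(x_g,\eta_g)$, and let $\mathbf F=\{\mathbf v:v\in\mathcal F\}$.

ASSUMPTION 4—Grid and Window: (i) *For some open $W\supset\operatorname{supp}\chi$, the restriction of $\Psi$ to $\Psi^{-1}(W)$ is an embedding.* (ii) *The set $\mathcal K=\Psi^{-1}(\operatorname{supp}\chi)$ is compact, and $\kappa=E[\chi^3(s_g)]>0$.* (iii) *The intersection of the ranges of $\partial_\eta\boldsymbol\varepsilon$, over the points where $\chi\circ\Psi>0$, equals $\mathbf F$.*

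The window plays the role of the trimming function in average derivative estimation: it must avoid the edge of the support. Lemma 5 shows that, under Assumptions 1 and 3, such windows exist for every sufficiently fine grid. We treat the window as given and do not study data-driven choices.

ASSUMPTION 5—Growth and Tuning: *For some $0<\gamma<c_0\le1$,*
$$G^{c_0}\le N\le G^{1/c_0},\qquad R=\lceil G^{\gamma/(2p+2)}\rceil,\qquad\lambda=G^\gamma\Big(\frac1{GN}+\frac1{N^2}\Big).$$
*The order $m$ exceeds a constant that depends only on $(p,\gamma,c_0)$.*

By Assumption 4, restriction to the grid is injective on $\mathcal F$. Fix a linear map $\mathcal I:\mathbb R^p\to\mathcal F$ with $\mathcal I\mathbf v=v$ for $v\in\mathcal F$, and write $b^\perp=b-\mathcal I\mathbf b$. Then $\ell(b)=\ell(b^\perp)$ whenever $\ell$ vanishes on $\mathcal F$. If $\mathcal F=\{0\}$, then $b^\perp=b$.

THEOREM 3—Estimation at the Micro-Data Rate: *Let Assumptions 1 and 3–5 hold, and let $G\to\infty$.*

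(i) *We have*
$$\|(\hat\beta-\beta)^\perp\|_\infty=O_p\Big(G^{\gamma/2}\Big[\frac1{\sqrt{GN}}+\frac1N\Big]\Big).$$

(ii) *If also $G/N\to0$, then*
$$\sqrt{GN}\,(\hat\beta-\beta)^\perp\Rightarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal U),$$
*where $\mathbb G$ is a centered Gaussian process with continuous paths and covariance $E[\psi_{ig}(u)\psi_{ig}(u')]$, and $\psi_{ig}$ is defined in* (12). *The variance of $\ell(\mathbb G)$ is positive for every nonzero functional $\ell$ that vanishes on $\mathcal F$.*

REMARK 3: With soft edges, Theorems 1–3 classify all functionals. If $\ell$ vanishes on $\mathcal F$, then $\ell(\beta)$ is estimable without an instrument at rate $\sqrt{GN}$, the rate of quantile regression with no group unobservables. If it does not, then $\ell(\beta)$ is unidentified, and even the randomized experiment of Theorem 1(iii) gives at best $\sqrt G$.

REMARK 4: For confidence intervals, divide the groups into a fixed number of equal blocks and estimate in each. By (ii), the block estimates are independent and asymptotically normal with a common positive variance. Student's interval therefore has asymptotically exact coverage, as in Ibragimov and Müller (2010).

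REMARK 5: If $N\ge G^{1/2+t}$ and $\gamma<2t$, the error in (i) is $o_p(G^{-1/2})$. A confidence interval for $\ell(\beta)$ based on a valid instrument then covers $\ell(\hat\beta)$ with its nominal asymptotic probability, for $\ell$ vanishing on $\mathcal F$. This gives a test of the exclusion restriction even in a just-identified model.

REMARK 6: If some coordinates of $\eta_g$ are observed covariates, append them to $s_g$, leave their derivatives unconstrained in (2), and form $T_\eta$ from the unobserved coordinates only. The proof of Theorem 3 applies with the larger ambient dimension. Several treatments can thus be handled one at a time.

## 6. GROUP-SPECIFIC TREATMENT EFFECTS

In this section, we drop the restriction that all groups share the same effect. Replace (1) by
$$\alpha_g(u)=x_g\beta(u,\eta_g)+\varepsilon(u,\eta_g). \tag{3}$$
Here $\beta$ and $\varepsilon$ are $C^\infty$ in $\eta$, and $\eta_g$ is included among the group characteristics. Define $\Psi$ as before, and write $\Psi(x,\eta)=(x,a(x,\eta))$.

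Consider one further group of size $N$ that satisfies Assumption 1(ii)–(iii), with type $t_0=(x_0,\eta_0)\in\mathcal O$ and first-stage estimate $\hat s_0$. Let $\iota_j$ be the $j$th unit vector. Let $\hat h\in\mathcal H$ minimize
$$\big\|\Pi\big(\chi(\hat s_g)h(\hat s_g)\big)_g\big\|_G^2+\lambda\|h\|_{\mathcal H}^2
\quad\text{subject to}\quad\nabla_a^2h(\hat s_0)=0,\quad2\partial_x\nabla_ah(\hat s_0)=\iota_j,$$
and set $\hat\beta_0(u_j)=-\partial_x^2\hat h(\hat s_0)$.

THEOREM 4—Group-Specific Treatment Effects: *In model* (3), *let Assumptions 1, 4*(i)–(ii), *and 5 hold, and let $(x_g,\eta_g)$ have a density as in Assumption 3. Suppose that $\chi(\Psi(t_0))>0$ and that the vectors*
$$\partial_{\eta_k}a,\qquad\partial_{\eta_k}\boldsymbol\beta,\qquad\partial_{\eta_k}\partial_{\eta_l}a\qquad(1\le k\le l\le d)$$
*are linearly independent at $t_0$. Then $\hat\beta_0(u_j)-\beta(u_j,\eta_0)=O_p(N^{-1/2})$.*

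REMARK 7: The rank condition involves $d(d+5)/2$ vectors, so it holds in general position when $p$ is at least that large. The group is observed at a single treatment level, yet the rate is that of an experiment on its $N$ members.

## APPENDIX A: PROOFS

We begin with notation and five lemmas, and then prove the theorems. Constants $C$ may change from line to line and do not depend on $G$, $N$, $g$, or $u$. The results quoted from elsewhere are stated in Appendix B.

Put $r=m-p-1$, $\delta=(p+3)/r$, and $\Lambda=\lambda^{-\delta/2}$. Then $\|h\|_{C^r}\le C\|h\|_{\mathcal H}$ and $\Lambda\le G^{\delta/c_0}$. The requirement on $m$ in Assumption 5 is that $0<\delta<1$ and
$$\Lambda/R+\Lambda^2/\sqrt G+\Lambda^2G^{\gamma-c_0}\to0. \tag{4}$$
Since $\lambda\le2G^{\gamma-c_0}/N$, this implies $\Lambda^2\lambda=o(1/N)$. It also implies $\Lambda^2/N\to0$. With $K=(R+1)^{p+1}\le CG^{\gamma/2}$, define
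$$\tau_0=\frac1{\sqrt{GN}}+\frac1N,\qquad\tau=\sqrt{\frac{K\log G}{GN}}+\frac1N=o(\sqrt\lambda).$$
For $h\in\mathcal H$, let
$$Ah=\big((\chi h)(s_g)\big)_g,\qquad\hat Ah=\big((\chi h)(\hat s_g)\big)_g,\qquad Mh=E[(\chi^3\nabla_ah)(s_g)].$$
Let $M_G$ and $\hat M$ be the sample versions of $M$ at the points $s_g$ and $\hat s_g$, respectively. Put
$$\|h\|_0^2=E[(\chi h)^2(s_g)],\qquad\|h\|_\lambda^2=\|h\|_0^2+\lambda\|h\|_{\mathcal H}^2,\qquad\mathcal H_0=\{h:\|h\|_0=0\}.$$

The set $\mathcal S=\Psi(\Psi^{-1}(W))$ is an embedded submanifold. A tubular neighborhood gives a smooth retraction $\mathrm{pr}$ onto $\mathcal S$, whose derivative on $\mathcal S$ is the orthogonal projection on the tangent space. Fix a smooth $\phi$ that equals one near $\Psi(\mathcal K)$ and has compact support inside this neighborhood, $W$, and $\mathcal C$. Extend functions $f$ on $\mathcal O$ by
$$\mathcal Ef=\phi\cdot(f\circ\Psi^{-1}\circ\mathrm{pr}).$$
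Then $(\mathcal Ef)\circ\Psi=f$ on $\mathcal K$. If $f$ is supported in $\mathcal K$, this identity holds on all of $\mathcal O$, and $\|\mathcal Ef\|_{C^1}\le C\|f\|_{C^1}$.

Finally, let $J_g(u)=E_g[zz'f_g(z'\theta_g(u)|z)]$ and
$$\zeta_{ig}(u)=[J_g(u)^{-1}z_{ig}]_1\big(u-1\{y_{ig}\le z_{ig}'\theta_g(u)\}\big).$$
Call a process *tame* if each path is $C$-Lipschitz on every cell of some partition of $\mathcal U$ into at most $N^C$ intervals.

### Preliminary Lemmas

Lemmas 1–3 use only Assumptions 1, 4(i)–(ii), and 5, the smoothness of $\Psi$, and the density condition. They therefore hold in both (1) and (3).

LEMMA 1: *For either half-sample, there are processes $e_g$, each determined by group $g$'s characteristics and that half-sample, such that $\hat\alpha_g=\alpha_g+e_g$ for all $g$ with probability approaching one. Write $e_g=l_g+r_g$, where $l_g$ is the half-sample mean of $\zeta_{ig}$. Then $e_g$ and $r_g$ are bounded and tame, and*
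$$E_g\|e_g\|_\infty^2\le C/N,\qquad\|E_ge_g\|_\infty\le C/N,\qquad E_g\|r_g\|_\infty^2\le C(\log N/N)^{3/2}.$$

PROOF: Let $\mathcal D_g$ be the event that the design matrix has full rank and $\sup_u\|\hat\theta_g(u)-\theta_g(u)\|\le C_0\sqrt{\log N/N}$. For large $C_0$, Theorem 5(i) and Hoeffding's inequality give $P_g(\mathcal D_g^c)\le CN^{-2-1/c_0}$. Set $e_g=(\hat\alpha_g-\alpha_g)1\{\mathcal D_g\}$. The union bound gives the first assertion, and integrating the tail bound gives the first inequality.

Almost surely, no fit has more than $d_z$ zero residuals. The subgradient condition thus bounds the summed quantile score at a minimizer by $C$. Combining this with Theorem 5(ii)–(iii) on $\mathcal D_g$, and with the boundedness of $l_g$ off $\mathcal D_g$, gives the third inequality.

There are at most $N^{d_z}$ exact fits. Each is optimal on an interval of $u$, because the objective is affine in $u$. Also, $l_g$ has at most $N$ jumps and is Lipschitz between them. This proves tameness.

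For the bias, we use a leave-one-out sign comparison; see Proposition 3.1 of Gibbs, Cherian, and Candès (2025). Add an independent observation to the $n=N/2$ observations. Let $\tilde\theta$ be a fit on all $n+1$, and let $\hat\theta_{-i}$ be the fit without observation $i$.

Suppose the residual of $i$ at $\tilde\theta$ is nonzero. Along the segment from $\tilde\theta$ to $\hat\theta_{-i}$, the loss of the other observations does not increase, by convexity. If the residual of $i$ at $\hat\theta_{-i}$ were zero or of opposite sign, its own loss would initially decrease strictly. This would contradict the optimality of $\tilde\theta$. The two signs therefore agree for all but $d_z$ observations, so
$$\Big\|\sum_{i=1}^{n+1}z_i\big(1\{y_i\le z_i'\hat\theta_{-i}\}-u\big)\Big\|\le C.$$
Taking expectations gives $\|E_g[m_g(\hat\theta_g(u),u)]\|\le C/N$, where $m_g$ is the population score defined in Theorem 5. The second inequality follows from Theorem 5(i)–(ii) and the bound on $P_g(\mathcal D_g^c)$. *Q.E.D.*

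From now on, we replace the estimates in each half by $\alpha_g+e_g$. Let $\mathcal G$ be the $\sigma$-field generated by all group characteristics and all second halves.

LEMMA 2: *Let $X_1,\dots,X_G$ be tame processes that are independent given $\mathcal G$. Suppose that $E[\|X_g\|_\infty^2|\mathcal G]\le\sigma^2$, with $\sigma\ge1/N$, and that $\|E[X_g|\mathcal G]\|_\infty\le C/N$. Then, for $\mathcal G$-measurable $c\in\mathbb R^G$,*
$$\sup_u|\langle c,X(u)\rangle_G|=\|c\|_G\,O_p\Big(\sigma\sqrt{\tfrac{\log G}G}+\tfrac1N\Big),\qquad\sup_u\|\Pi X(u)\|_G=O_p\Big(\sigma\sqrt{\tfrac{K\log G}G}+\tfrac1N\Big).$$
*The same bounds hold without the logarithms for random linear functionals $X_g$ on $\mathcal H$, with suprema taken over the unit ball and no tameness condition.*

PROOF: Condition on $\mathcal G$. The means contribute $C\|c\|_G/N$ and $C/N$, respectively. Given the paths, partition $\mathcal U$ into at most $(GN)^C$ intervals of length at most $1/(GN)$ on which all paths are $C$-Lipschitz. Symmetrization and the sub-Gaussian maximal inequality, applied to one point per interval, give
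$$E\sup_u|\langle c,X(u)-EX(u)\rangle_G|^2\le C\|c\|_G^2\,\sigma^2\log G/G.$$
For linear functionals, additivity of variances in a Hilbert space gives this bound without $\log G$. To bound $\Pi X$, sum over a $\mathcal G$-measurable orthonormal basis of the range of $\Pi$, which has at most $K$ elements. *Q.E.D.*

By Lemma 1 and a second-order Taylor expansion, Lemma 2 applies with $\sigma=CN^{-1/2}$ to the functionals $h\mapsto Bh(\hat s_g)-Bh(s_g)$, for any bounded linear $B:\mathcal H\to C_b^2(\mathbb R^{p+1})$. In particular,
$$\|\Pi(\hat A-A)\|=O_p(\tau),\qquad\|\hat M-M_G\|=O_p(\tau_0),\qquad\|M_G-M\|=O_p(G^{-1/2}), \tag{5}$$
where the last bound is Chebyshev's inequality. Lemma 2 also applies, with the same $\sigma$, to $\chi(\hat s_g)\hat\alpha_g-\chi(s_g)\alpha_g$. Indeed, this process vanishes unless $s_g$ lies in a fixed bounded set, and then $\|\alpha_g\|_\infty\le C$ by the Lipschitz condition.

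LEMMA 3: *For all $h\in\mathcal H$,*
$$\|(\chi h)\circ\Psi\|_{C^2}\le C\Lambda\|h\|_\lambda. \tag{6}$$
*With probability approaching one, simultaneously for all $h\in\mathcal H$,*
$$\|Ah\|_G\le2\|h\|_\lambda,\qquad\|h\|_\lambda\le2\big(\|\Pi Ah\|_G+\sqrt\lambda\|h\|_{\mathcal H}\big).$$

PROOF: The function $f=(\chi h)\circ\Psi$ is supported in $\mathcal K$, where $\mu$ is bounded away from zero. Its Lebesgue $L^2$ norm is thus at most $C\|h\|_0$, and $\|f\|_{H^r}\le C\|h\|_{\mathcal H}$. Since $d\le p$, Theorem 6(i) gives
$$\|f\|_{C^2}\le C\|f\|_{H^{p+3}}\le C\|h\|_0^{1-\delta}\|h\|_{\mathcal H}^\delta\le C\Lambda\|h\|_\lambda.$$

Hence the functionals $h\mapsto(\chi h)(s_g)$ have norm at most $C\Lambda$ relative to the Hilbert norm $\|\cdot\|_\lambda$. Chebyshev's inequality in Hilbert–Schmidt norm, applied to their tensor squares, yields
$$\sup_{\|h\|_\lambda\le1}\big|\|Ah\|_G^2-\|h\|_0^2\big|=O_p(\Lambda^2/\sqrt G)=o_p(1).$$

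Next, $(Ah)_g=\mathcal Ef(s_g)$, and $\mathcal Ef$ is supported in $\mathcal C$. Replace $s_g$ by $\check s_g$, and approximate $\mathcal Ef$ on $\mathcal C$ by a polynomial using Theorem 6(ii). This gives, uniformly in $h$,
$$\|(I-\Pi)Ah\|_G\le C\Lambda\|h\|_\lambda\big(O_p(N^{-1/2})+R^{-1}\big)=o_p(1)\|h\|_\lambda.$$
The last two displays imply the claims. *Q.E.D.*

LEMMA 4: *Let Assumptions 3 and 4 hold in model* (1).

(i) *There is a linear map $L:\mathbb R^p\to C_c^\infty(\mathbb R^{p+1})$ with $ML=I$ that sends the orthogonal complement of $\mathbf F$ into $\mathcal H_0$.*

(ii) *There is a continuous curve $u\mapsto h_u\in\mathcal H$ such that $Mh_u=0$, $h_u$ is orthogonal to $\mathcal H_0\cap\ker M$, and, wherever $\chi(s_g)>0$,*
$$h_u(s_g)=\alpha_g^\perp(u),\qquad(\partial_x+\boldsymbol\beta'\nabla_a)h_u(s_g)=\beta^\perp(u),\qquad\mathbf v'\nabla_ah_u(s_g)=0\quad(v\in\mathcal F).$$
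*The last identity also holds for every element of $\mathcal H_0$.*

(iii) *There are $b\in\beta+\mathcal F$ and $k\in C_c^\infty(\mathbb R^{p+1})$ such that $Mk=0$ and, with $D=\partial_x+\mathbf b'\nabla_a$,*
$$E[(\chi^3Dh)(s_g)]=E[(\chi^2kh)(s_g)]\quad\text{for all }h\in C^1. \tag{7}$$

PROOF: (i) For $c\in\mathbb R^p$, put $F_c(s)=\phi(s)\,(0,c)'(s-\mathrm{pr}(s))$. This function vanishes on $\mathcal S$. Its gradient at $s\in\Psi(\mathcal K)$ is the component of $(0,c)$ normal to $\mathcal S$. Hence $MF_c=\Omega c$ for a symmetric positive semidefinite matrix $\Omega$. Moreover, $c'\Omega c=0$ exactly when $(0,c)$ is tangent to $\mathcal S$ wherever $\chi>0$. By Assumption 4(iii), $\ker\Omega=\mathbf F$.

For $c$ orthogonal to $\mathbf F$, set $Lc=F_{\Omega^+c}$, where $\Omega^+$ is the pseudoinverse. For $c\in\mathbf F$, let $Lc$ be $c'a/\kappa$ times a fixed smooth cutoff equal to one on $\mathcal C$.

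(ii) Regard $\alpha^\perp(u)=x\beta^\perp(u)+\varepsilon^\perp(u,\eta)$ as a function on $\mathcal O$, and let $\bar h_u$ be its extension by $\mathcal E$. All $\eta$-derivatives of $\varepsilon$ are jointly continuous, so $u\mapsto\bar h_u$ is continuous in $\mathcal H$.

The derivative of $\Psi$ maps $(1,0)$ to $(1,\boldsymbol\beta)$ and $(0,\xi_v)$ to $(0,\mathbf v)$. The corresponding derivatives of $\alpha^\perp(u)$ are $\beta^\perp(u)$ and $v^\perp(u)=0$. So $\bar h_u$ satisfies the three identities. The same differentiation shows that both tangential derivatives vanish for elements of $\mathcal H_0$.

In particular, $M\bar h_u$ is orthogonal to $\mathbf F$, so $LM\bar h_u\in\mathcal H_0$. Let $h_u$ be the projection of $\bar h_u-LM\bar h_u$ on the orthogonal complement of $\mathcal H_0\cap\ker M$.

(iii) For $v\in\mathcal F$, put $V=(1,\xi_v)$ and $\tilde\chi=\chi\circ\Psi$. Integration by parts on $\mathcal O$ shows that (7) holds with $b=\beta+v$ and
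$$k_v=\mathcal E\big(-3V\cdot\nabla\tilde\chi-\tilde\chi\operatorname{div}(\mu V)/\mu\big).$$
This is affine in $v$, and $E[\chi^2(k_v-k_0)h]=\mathbf v'Mh$. Choose $v^*$ to minimize $E[\chi^2k_v^2]$ over the finite-dimensional space $\mathcal F$. The first-order condition says that $Mk_{v^*}$ is orthogonal to $\mathbf F$. Take $b=\beta+v^*$ and $k=k_{v^*}-LMk_{v^*}$. *Q.E.D.*

LEMMA 5: *Under Assumptions 1 and 3, every sufficiently fine grid admits a window satisfying Assumption 4.*

PROOF: The spaces $T_\eta$ are finite dimensional, so there are finitely many points $(x_i,\eta_i)\in\mathcal O$ with $\bigcap_iT_{\eta_i}=\mathcal F$. Let $\mathcal K_0\subset\mathcal O$ be any compact set containing them, and let $\mathcal K_1\subset\mathcal O$ be a compact neighborhood of $\mathcal K_0$.

The map $\Phi(x,\eta)=(x,\ x\beta+\varepsilon(\cdot,\eta))$ is an embedding. Its difference quotients $(\Phi(t)-\Phi(t'))/\|t-t'\|$ on $\mathcal K_1$, together with its derivatives in unit directions, form a compact set that excludes zero. By equicontinuity, none of these vanishes on a sufficiently fine grid. So $\Psi$ is an injective immersion on $\mathcal K_1$. Likewise, restriction to a fine grid is injective on $\sum_iT_{\eta_i}$, so the restricted tangent spaces intersect in $\mathbf F$.

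Because $\Phi$ is a homeomorphism onto its image, $\Phi(\mathcal K_0)$ has positive distance from $\Phi(\mathcal O\setminus\operatorname{int}\mathcal K_1)$. The functions $x\beta+\varepsilon(\cdot,\eta)$, $(x,\eta)\in\mathcal O$, are uniformly Lipschitz, so this separation persists on fine grids. A small neighborhood $W$ of $\Psi(\mathcal K_0)$ therefore satisfies $\Psi^{-1}(W)\subset\operatorname{int}\mathcal K_1$. Any window supported in $W$ and positive on $\Psi(\mathcal K_0)$ satisfies Assumption 4. *Q.E.D.*

### Proofs of Theorems

PROOF OF THEOREM 1: *Step 1.* Test functions are dense in $L^2$, and their class is preserved by $(x,\alpha)\mapsto(x,\alpha-xb)$. Thus $b$ is in the identified set exactly when there is $w_b\in L^2$, necessarily unique, with
$$E[(\partial_x+\partial_b)h]=E[w_bh]\quad\text{for all test functions }h.$$
Subtracting the identity for $\beta$ shows that the identified set is $\beta+\mathcal L$ and that $w_{\beta+v}=w+S_v$. Taking $h=\alpha(u)$ gives $b(u)=E[w_b\alpha_g(u)]$ and $v(u)=E[S_v\alpha_g(u)]$.

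Let $\mathcal V$ be the orthogonal complement of $\mathcal T_0$ in $L^2$. Each $S_v$ belongs to $\mathcal V$. Conversely, take $S\in\mathcal V$ and define the continuous function $v(u)=E[S\alpha_g(u)]$. If a test function $h$ has average partial derivatives $c_j$ in its arguments $\alpha(t_j)$, then $h-\sum_jc_j\alpha(t_j)\in\mathcal T_0$. Hence
$$E[Sh]=\sum_jc_jv(t_j)=E[\partial_vh].$$
So $\mathcal V=\{S_v:v\in\mathcal L\}$, and
$$\rho(\ell)=\max\{\ell(v):v\in\mathcal L,\ E[S_v^2]\le1\}.$$
For $h\in\mathcal T_0$, we have $E[\partial_xh]=E[wh]$. Together with $\ell(\beta)=E[w\ell(\alpha_g)]$, these facts prove (i).

*Step 2.* The function $w^*$ is the unique element of the closure of $\mathcal T_0$ with $E[w^*h]=E[\partial_xh]$ on $\mathcal T_0$, so it is identified. The possible $w_b$ are exactly the orthogonal sums $w^*+S$ with $S\in\mathcal V$. Letting $S$ range over $E[S^2]\le\bar w^2-E[w^{*2}]$ proves (ii).

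*Step 3.* Choose $v_0\in\mathcal L$ with $E[S_{v_0}^2]=1$ and $\ell(v_0)=\rho(\ell)$. On any finite grid, add independent spherical Gaussian noise to $\boldsymbol\varepsilon_g$, and let $q$ be the density of the sum. Use the Gaussian kernel as a test function. This shows that $-\mathbf v_0'\nabla\log q$ is the conditional expectation of $S_{v_0}$ given the sum. The Fisher information along $\mathbf v_0$ is therefore at most one, and
$$\big\|\sqrt{q(\cdot-t\mathbf v_0)}-\sqrt q\big\|_2\le|t|/2.$$
Hellinger distance is lower semicontinuous under weak convergence and continuous along increasing $\sigma$-fields. Removing the noise and refining the grid thus gives the same bound for the laws of $\varepsilon_g$ and $\varepsilon_g+tv_0$.

Take $v=v_0/\sqrt{E[x_g^2]}$. Conditioning on the treatments and summing squared distances over groups shows that the two experiments have Hellinger distance at most $1/2$. Their total variation distance is then also at most $1/2$. The two values of $\ell(b)$ differ by $\rho(\ell)/\sqrt{GE[x_g^2]}$, so the two-point testing bound gives (iii). *Q.E.D.*

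PROOF OF THEOREM 2: (i) Let $v\in\mathcal L$, and take a fine grid and a window from Lemma 5. With $F_c$ as in Lemma 4, the test function $\chi^3F_c$ vanishes at $s_g$. Therefore
$$0=E[S_v\chi^3F_c]=\mathbf v'\Omega c\quad\text{for all }c,$$
so $\mathbf v\in\mathbf F$. Along nested grids with dense union, $v$ agrees with one and the same element of $\mathcal F$, because restriction is injective on $\mathcal F$. By continuity, $v\in\mathcal F$.

(ii) Let $V$ be $(1,0)$ or $(0,\xi_v)$, and let $f=h\circ\Phi$ for a test function $h$. Integrate $V\cdot\nabla f$ by parts against $(\mu-t)_+$, which is Lipschitz with compact support in $\mathcal O$. Letting $t\downarrow0$, dominated convergence gives
$$E[V\cdot\nabla f]=-E[f\,(\operatorname{div}V+V\cdot\nabla\log\mu)].$$
The last factor is square integrable. The first choice of $V$ gives Assumption 2, and the second gives $v\in\mathcal L$.

(iii) Constants belong to $\mathcal F$. Let $f_\pi=F_\pi'$ and $\mathcal P=\operatorname{span}\{F_j-F_{j'}\}$. If $v\in\mathcal F$, then for each $\pi$ there are a constant $c_\pi$ and $H_\pi\in\mathcal P$ such that
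$$v(F_\pi(y))=c_\pi+H_\pi(y)/f_\pi(y)\quad\text{whenever }F_\pi(y)\in\mathcal U.$$
The right side is analytic on $\mathbb R$. So $v$ has a unique analytic extension to $(0,1)$, and the identity holds for all $y$. Normal Mills ratios vanish in the tails, so $H_\pi/f_\pi\to0$ as $|y|\to\infty$. Hence $c_\pi=v(1-)$ does not depend on $\pi$. Subtracting this constant from $v$, we obtain $v(F_\pi)f_\pi\in\mathcal P$ for all $\pi$ in an open set.

Fix $\pi$ and put $\varphi=v\circ F_\pi$. Differentiating the last inclusion in $\pi$ shows that $H\mapsto(\varphi H)'$ maps $\mathcal P$ into itself. This map has a complex eigenfunction $H\ne0$, with eigenvalue $\nu$, and
$$\big(|\varphi H|^2\big)'=2\operatorname{Re}(\nu)\,\varphi\,|H|^2.$$
On each maximal interval where $\varphi\ne0$, the function $|\varphi H|^2$ is thus monotone. It tends to zero at both ends, whether they are finite or infinite. So $\varphi H\equiv0$. Since $H$ is analytic and nonzero, $\varphi\equiv0$. *Q.E.D.*

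PROOF OF THEOREM 3: We analyze $\hat\beta^{(1)}$; the other half is symmetric. The solution of (2) is linear in the dependent variable. So $(\hat\beta^{(1)})^\perp(u)$ is obtained by using $\hat\alpha_g^\perp(u)$ in (2), and in this proof $\hat h_u$ denotes that solution. Put
$$\hat Y_u=\big(\chi(\hat s_g)\hat\alpha_g^\perp(u)\big)_g,\qquad Y_u=\big(\chi(s_g)\alpha_g^\perp(u)\big)_g=Ah_u.$$
Lemma 2 gives $\|\Pi(\hat Y_u-Y_u)\|_G=O_p(\tau)$. This bound and all those below are uniform in $u$.

*Step 1.* We construct a feasible function with a small residual. By (5), $\hat ML\to_pI$. For $h\in\ker M$, set
$$h^\circ=h-Lc,\qquad c=(\hat ML)^{-1}\hat Mh.$$
Then $\hat Mh^\circ=0$ and $\|c\|=O_p(G^{-1/2}+N^{-1})\|h\|_{\mathcal H}$.

Take $h=h_u$. Let $P$ be the orthogonal projection on $\mathbf F$, and write $c_2=Pc$ and $c_1=c-c_2$. Lemma 4 gives $PM_G(h_u-Lc_1)=0$. Hence
$$P\hat MLc_2=P(\hat M-M_G)(h_u-Lc_1)=O_p(\tau_0),$$
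and so $c_2=O_p(\tau_0)$. Since $Ah_u^\circ=Y_u-ALc_2$, it follows from (5) that
$$\|\Pi(\hat Y_u-\hat Ah_u^\circ)\|_G=O_p(\tau).$$

*Step 2.* We prove (i). Let $\varrho_u=\Pi(\hat Y_u-\hat A\hat h_u)$ and $\Delta_u=\hat h_u-h_u$. Compare the objective at $\hat h_u$ and at $h_u^\circ$. Because $\tau^2=o(\lambda)$,
$$\|\hat h_u\|_{\mathcal H}^2\le\|h_u\|_{\mathcal H}^2+o_p(1),\qquad\|\varrho_u\|_G=O_p(\sqrt\lambda). \tag{8}$$
Also,
$$\Pi A\Delta_u=\Pi(\hat Y_u-Y_u)-\Pi(\hat A-A)\hat h_u-\varrho_u. \tag{9}$$
The right side has norm $O_p(\sqrt\lambda)$. By Lemma 3, both $\|\Delta_u\|_\lambda$ and $\|A\Delta_u\|_G$ are $O_p(\sqrt\lambda)$.

Take $D$ and $k$ from Lemma 4. The functionals $h\mapsto(\chi^3Dh-\chi^2kh)(s_g)$ are i.i.d., and they are centered by (7). The direction $D$ is tangent to $\mathcal S$, and
$$\chi^3Dh=\chi^2D(\chi h)-\chi(D\chi)(\chi h).$$
So (6) bounds their norms, relative to $\|\cdot\|_\lambda$, by $C\Lambda$. Their average therefore has norm $O_p(\Lambda/\sqrt G)$.

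Let $\hat\kappa=G^{-1}\sum_g\chi^3(\hat s_g)$, which converges in probability to $\kappa$. The constraint in (2) allows us to replace $\partial_x$ by $D$ in the estimator. Split $\hat h_u=h_u+\Delta_u$. In the term with $\Delta_u$, replace $\hat s_g$ by $s_g$ using Lemma 2, and then apply the bound just obtained. This gives
$$\hat\kappa(\hat\beta^{(1)}-\beta)^\perp(u)=Z_u+\langle Ak,A\Delta_u\rangle_G+O_p(\tau_0)\|\Delta_u\|_{\mathcal H}+O_p\big(\Lambda\sqrt{\lambda/G}\big), \tag{10}$$
where
$$Z_u=\frac1G\sum_g\big[\chi^3(Dh_u-\beta^\perp(u))\big](\hat s_g).$$
The function in brackets vanishes at every $s_g$, so Lemma 2 gives $Z_u=O_p(\tau_0)$. Every term in (10) is thus $O_p(\sqrt\lambda)$, which proves (i).

*Step 3.* We show that $\|\Delta_u\|_{\mathcal H}=o_p(1)$. For each fixed $C$,
$$\sup\big\{|\langle h_u,\Delta\rangle_{\mathcal H}|:u\in\mathcal U,\ \|\Delta\|_{\mathcal H}\le C,\ \|\Delta\|_0+\|M\Delta\|\le t\big\}\to0\quad\text{as }t\downarrow0.$$
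If this failed, we could extract a sequence along which $u$ converges and $\Delta$ converges weakly to an element of $\mathcal H_0\cap\ker M$. That would contradict the continuity and orthogonality in Lemma 4(ii).

We have $\|\Delta_u\|_0=o_p(1)$ and $M\Delta_u=(M-\hat M)\hat h_u=o_p(1)$. Hence $\langle h_u,\Delta_u\rangle_{\mathcal H}=o_p(1)$. By (8),
$$\|\Delta_u\|_{\mathcal H}^2=\|\hat h_u\|_{\mathcal H}^2-\|h_u\|_{\mathcal H}^2-2\langle h_u,\Delta_u\rangle_{\mathcal H}\le o_p(1).$$

*Step 4.* We linearize the estimator when $G/N\to0$. Write $\doteq$ for equality up to $o_p((GN)^{-1/2})$. Now $\lambda\le2G^\gamma/(GN)$ for large $G$. By (4), the quantities $\lambda$, $\Lambda\sqrt{\lambda/G}$, and $1/N$ are all $o((GN)^{-1/2})$. In view of Step 3, the last two terms of (10) are negligible.

The direction $k^\circ$ is feasible in (2). The corresponding first-order condition is
$$\langle\hat Ak^\circ,\varrho_u\rangle_G=\lambda\langle k^\circ,\hat h_u\rangle_{\mathcal H}=O_p(\lambda).$$
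Since $\|\hat Ak^\circ-Ak\|_G=O_p(G^{-1/2})$, we obtain $\langle Ak,\varrho_u\rangle_G\doteq0$.

Next, $\chi k$ is infinitely differentiable. Theorem 6(ii), with sufficiently large $j$, gives
$$\|(I-\Pi)Ak\|_G=O_p(R^{-j}+N^{-1/2})=O_p(G^{-1/2}).$$
Combining these facts with (9),
$$\langle Ak,A\Delta_u\rangle_G\doteq\big\langle\Pi Ak,\ \hat Y_u-Y_u-(\hat A-A)\hat h_u\big\rangle_G\doteq\langle Ak,\ \hat Y_u-\hat Ah_u\rangle_G.$$
The second relation uses Lemma 2 twice. The weights $(I-\Pi)Ak$ are $\mathcal G$-measurable, which lets us remove $\Pi$. The bound for linear functionals and Step 3 then let us replace $\hat h_u$ by $h_u$.

Expand this expression and $Z_u$ around $s_g$, using Lemma 4(ii). The remainders are at most $CG^{-1}\sum_g\|e_g\|_\infty^2=O_p(1/N)$. We obtain
$$\hat\kappa(\hat\beta^{(1)}-\beta)^\perp(u)\doteq\frac1G\sum_g\big[\omega_ge_g^\perp(u)+(\Gamma_gh_u)'\mathbf e_g\big], \tag{11}$$
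where
$$\omega_g=(\chi^2k)(s_g),\qquad\Gamma_gh=(\chi^3\nabla_aDh-\chi^2k\nabla_ah)(s_g).$$
The weights $\omega_g$ and the operators $\Gamma_g:\mathcal H\to\mathbb R^p$ are uniformly bounded. Apply Lemma 2 to $r_g$ and to $h\mapsto(\Gamma_gh)'\mathbf r_g$, with $\sigma=C(\log N/N)^{3/4}$. It shows that $e_g$ may be replaced by $l_g$ in (11).

*Step 5.* We derive the limit. Condition on the group characteristics. The processes $\omega_g\zeta_{ig}$ are independent, bounded, and centered. By Theorem 5(ii) and monotonicity of conditional quantiles, their mean squared oscillation over an interval is at most $C$ times its length. Their average covariances converge almost surely, by the law of large numbers over groups. So Theorem 7 applies, to each half-sample and to the full sample.

The process $(GN)^{-1/2}\sum_{g,i}(\Gamma_gh_u)'\boldsymbol\zeta_{ig}$ is a linear functional of norm $O_p(1)$ evaluated along the continuous curve $h_u$. It is therefore asymptotically equicontinuous. We may now replace $\hat\kappa$ by $\kappa$ in (11) and average the two halves:
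$$\sqrt{GN}(\hat\beta-\beta)^\perp=\frac1{\sqrt{GN}}\sum_{g,i}\psi_{ig}+o_p(1),\qquad\psi_{ig}(u)=\frac{\omega_g\zeta_{ig}^\perp(u)+(\Gamma_gh_u)'\boldsymbol\zeta_{ig}}\kappa. \tag{12}$$
Lindeberg's theorem gives convergence of the finite-dimensional distributions, and weak convergence follows. The limit does not depend on the conditioning.

Finally, let $\ell\ne0$ vanish on $\mathcal F$. Then $\ell(\psi_{ig})=\ell_g(\zeta_{ig})$, where $\ell_g$ is a functional with coefficients determined by $s_g$, supported on a fixed finite set of levels. Applying (7) to $x$ and to $x\nabla_ah_u$ gives
$$E[x_g\omega_g]=\kappa,\qquad E[x_g\Gamma_gh_u]=-Mh_u=0.$$
Thus $E[x_g\ell_g]=\ell$, so $\ell_g\ne0$ with positive probability. The variables $\zeta_{ig}(u)$ at distinct levels are linearly independent in $L^2(P_g)$. Indeed, given $z_{ig}$ the centered indicators have the Brownian bridge covariance, and $[J_g(u)^{-1}z_{ig}]_1$ is not almost surely zero. Hence $E[\ell(\psi_{ig})^2]>0$. *Q.E.D.*

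PROOF OF THEOREM 4: *Step 1.* Let $s_0=\Psi(t_0)$. We show that, as $h$ ranges over $\mathcal H_0$, the pair $(\nabla_a^2h(s_0),\partial_x\nabla_ah(s_0))$ takes every possible value.

Let $q$ be a quadratic polynomial with $q(s_0)=0$ and with prescribed values of these two blocks. The derivatives $\partial_{\eta_k}$, $\partial_x\partial_{\eta_k}$, and $\partial_{\eta_k}\partial_{\eta_l}$ of $q\circ\Psi$ at $t_0$ are the inner products of $\nabla_aq(s_0)$ with the vectors in the theorem, plus prescribed terms. By linear independence, we can choose $\nabla_aq(s_0)$ to make all of them zero. We then choose $\partial_xq(s_0)$ and $\partial_x^2q$ so that the first two $x$-derivatives of $q\circ\Psi$ also vanish at $t_0$. The function $\phi q-\mathcal E(q\circ\Psi)$ belongs to $\mathcal H_0$ and has the same derivatives as $q$ at $s_0$ up to order two.

*Step 2.* The constraint map is continuous in its evaluation point, and $\hat s_0-s_0=O_p(N^{-1/2})$. By Step 1, with probability approaching one there is a feasible $h\in\mathcal H_0$ with $\|h\|_{\mathcal H}\le C$. By (5), its objective value is $O_p(\lambda)$. Therefore $\|\hat h\|_{\mathcal H}=O_p(1)$ and $\|\Pi A\hat h\|_G=O_p(\sqrt\lambda)$. Lemma 3 and (4) give
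$$\|(\chi\hat h)\circ\Psi\|_{C^2}=O_p(\Lambda\sqrt\lambda)=o_p(N^{-1/2}).$$
Put $V=(1,\boldsymbol\beta(\eta_0))$. Since $\chi(s_0)>0$ and $\Psi$ is affine in $x$,
$$V'\nabla^2\hat h(s_0)V=\partial_x^2(\hat h\circ\Psi)(t_0)=o_p(N^{-1/2}).$$
Because $\|\hat h\|_{C^3}=O_p(1)$, replacing $s_0$ by $\hat s_0$ changes the left side by $O_p(N^{-1/2})$. At $\hat s_0$, the constraints reduce it to $\beta(u_j,\eta_0)-\hat\beta_0(u_j)$. *Q.E.D.*

## APPENDIX B: TOOLS

The following known results were used above.

THEOREM 5: *Let Assumption 1 hold, and let $\hat\theta_g$ be the quantile regression estimator from $n$ observations of group $g$. Let $m_g(\vartheta,u)=E_g[z(1\{y\le z'\vartheta\}-u)]$, and let $\mathbb G_n(\vartheta,u)$ be the corresponding centered sample mean multiplied by $\sqrt n$. For some $c,C>0$ and all $0<t<c$:*

(i) $P_g(\sup_u\|\hat\theta_g(u)-\theta_g(u)\|>t)\le Ce^{-cnt^2}$.

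(ii) *$J_g^{-1}$ is bounded by $C$ and is $C$-Lipschitz. For $\|\vartheta-\theta_g(u)\|\le c$,*
$$\|m_g(\vartheta,u)-J_g(u)(\vartheta-\theta_g(u))\|\le C\|\vartheta-\theta_g(u)\|^2.$$

(iii) *We have*
$$E_g\sup_{u,\ \|\vartheta-\theta_g(u)\|\le t}\|\mathbb G_n(\vartheta,u)-\mathbb G_n(\theta_g(u),u)\|^2\le C\big(t\log(1/t)+n^{-1}\log^2(1/t)\big).$$

PROOF: See Theorem 3 and Lemmas 4, 5, and 9 in the supplement to CLP. Their proofs condition on the group and use only within-group conditions. *Q.E.D.*

THEOREM 6: (i) *On $\mathbb R^n$, $\|f\|_{C^j}\le C\|f\|_{H^k}$ if $k>j+n/2$. Also, $\|f\|_{H^k}\le C\|f\|_{L^2}^{1-k/r}\|f\|_{H^r}^{k/r}$ if $k\le r$.* (ii) *For compactly supported $f\in C^j(\mathbb R^n)$ and a fixed cube, some polynomial of degree at most $R$ is within $C_jR^{-j}\|f\|_{C^j}$ of $f$ on the cube.*

PROOF: See Chapters 4 and 5 of Adams and Fournier (2003), and Bagby, Bos, and Levenberg (2002). *Q.E.D.*

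THEOREM 7: *Let $Z_{n1},\dots,Z_{nn}$ be independent, centered, uniformly bounded processes on $\mathcal U$. Suppose that $E\sup_{u,u'\in I}|Z_{ni}(u)-Z_{ni}(u')|^2\le C|I|$ for every interval $I$, and that their average covariance converges pointwise. Then $n^{-1/2}\sum_iZ_{ni}$ converges weakly in $\ell^\infty(\mathcal U)$ to a centered Gaussian process with continuous paths.*

PROOF: Apply Theorem 2.11.11 of Van der Vaart and Wellner (1996) with the semimetric $C|u-u'|^{1/2}$. *Q.E.D.*
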